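\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\title{\LARGE \bf Threshold Policies for Local Water Storage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A household with an intermittent water supply must decide each day how much water to add to its tank and whether to flush it. Mintz, Shen, and Aswani modeled this with linear costs, i.i.d.\ demand, and a flush at least every $k$ days. They observed numerically that three thresholds on the water level describe each day's optimal action, and left the general structure open. We show that this structure can fail, even for their demand model, and we prove two results in its place. Both hold for every discount factor and all costs with shortage dearer than purchase, with any initial water charged at its purchase price. First, if demand has an increasing failure rate, three thresholds are within a factor $4/3$ of optimal, and they are exactly optimal unless some day's health cost lies in an explicit interval. Second, for every demand distribution with finite mean, a lookup table with $O(\epsilon^{-1}\log k)$ rows per day is within a factor $1+\epsilon$ of optimal. In this generality, order $1/\epsilon$ rows are necessary for each $k\ge3$, and three thresholds can lose a factor $k^{1/5}$ for infinitely many $k$.
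\end{abstract}

\section{INTRODUCTION}

Piped water reaches many households for only part of the day, and what they store for the remaining hours deteriorates as it sits \cite{kumpel}. Mintz, Shen, and Aswani \cite{mintz} posed the management of such a tank as a stochastic control problem, aiming for a rule short enough to print on a pamphlet. In the instance they solved, the optimal rule was indeed short. As the water level rises, one should flush, then fill up, then do nothing, and finally flush again. They left the study of this structure open. The usefulness of the model depends on it, because the dynamic program is nonconvex and gives no evident bound on the length of a good rule.

This paper shows that the three-threshold rule is not optimal in general, and that it is reliable when demand has an increasing failure rate (IFR). Let $c$ and $c_f$ be the unit costs of buying and flushing water, $q(t)$ the unit health cost $t$ days after a flush, and $\gamma$ the discount factor. We assume throughout that a shortage costs more than a purchase, and we charge any initial water at its purchase price. For IFR demand, three thresholds are optimal whenever no $q(t)$ lies in
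\begin{equation}\label{eq:window}
\big((1-\gamma)c_f,\ c_f+\gamma c\big),
\end{equation}
and they are always within a factor $4/3$ of optimal (Theorem \ref{thm:ifr}). The upper end of (\ref{eq:window}) is sharp for $\gamma\ge1/2$ (Theorem \ref{thm:prp}). Without the IFR assumption the loss is unbounded (Theorem \ref{thm:bad}).

Our second contribution is that a short pamphlet exists nonetheless. Suppose a flush is required at least every $k$ days. For any demand distribution with finite mean, some table with at most $(30+9\ln(k+1))/\epsilon$ rows per day is within a factor $1+\epsilon$ of optimal, for $0<\epsilon\le1$ (Theorem \ref{thm:table}). The bound does not involve the demand distribution, the costs, or the discount factor. Its dependence on $\epsilon$ is optimal for each $k\ge3$ (Theorem \ref{thm:rows}).

\subsection{Inventory Control with Resets}

The closest work is by Lee, Mintz, Aswani, Shen, and Yang \cite{lee}. They prove a threshold structure under sufficient conditions that include a strongly convex stage cost and a bounded Lipschitz demand density, and they leave the relaxation of their conditions open. Their model allows fixed ordering costs, which we do not treat. Their argument establishes convexity of the cost of not resetting. Ours uses monotonicity of the value function in the level and the age of the water, and so it applies when convexity is lost. It also covers the water model of \cite{lee}, where the health cost falls on water consumed (Proposition \ref{prop:variant}).

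\subsection{Nonconvex Inventory Models}

Scarf's $K$-convexity \cite{scarf} yields threshold policies for all demand distributions. Our counterexamples show that no such notion can yield three thresholds here. Another tradition restricts the shape of the demand distribution in order to obtain quasiconvexity or a variant of it \cite{porteus,rosling,liyu}. Lemma \ref{lem:ifr} is an argument of that kind. It handles the filling decision, but the flushing decision needs separate estimates. For these we compare with a one-step look-ahead rule, a standard device in optimal stopping \cite{chow}.

\subsection{Approximately Optimal Policies}

Levi et al.\ \cite{levi} obtain constant-factor guarantees for inventory models without resets. Halman et al.\ \cite{halman} approximate value functions on geometric grids, whose size grows with the horizon and with the numerical range of the costs. We borrow the idea of a geometric grid. Our bound is free of the numerical range because we localize both decisions: flushing is uncertain only over levels within a factor $4$ of one another, and filling needs a grid only over shortage costs within a factor of about $k$.

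\subsection{Outline}

Section \ref{sec:model} describes the model and the policies of interest. Section \ref{sec:structure} locates the flushing region for arbitrary demand and then proves the IFR result. Section \ref{sec:table} constructs short tables. Section \ref{sec:lower} gives the three counterexamples.

\section{Description of Model and Policies}\label{sec:model}

This section recalls the control problem of \cite{mintz}, defines lookup tables, and collects the facts about demand that we need.

\subsection{Stochastic Optimal Control Formulation}

On day $n$ we use the following variables:
\begin{itemize}
\item $x_n\ge0$ - water in the tank in the morning;
\item $t_n\le k$ - age, or days since the last flush;
\item $r_n\in\{0,1\}$ - decision to flush, forced if $t_n=k$;
\item $y_n$ - level after flushing and filling;
\item $d_n$ - demand.
\end{itemize}
Put $\xi_n=(1-r_n)x_n$ and $\tau_n=(1-r_n)t_n$. The controller chooses $r_n$ and $y_n\ge\xi_n$ before seeing $d_n$, and then
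\[
x_{n+1}=(y_n-d_n)^+,\qquad t_{n+1}=\tau_n+1 .
\]
The cost of a policy $\pi$ from the state $(x,t)$ is
\begin{multline}\label{eq:cost}
J^\pi(x,t)=\E\sum_{n\ge0}\gamma^n\Big(c(y_n-\xi_n)+p(d_n-y_n)^+\\
+q(\tau_n)(y_n-d_n)^++c_fr_nx_n\Big),
\end{multline}
and $J=\inf_\pi J^\pi$. The states are the fresh tank $(0,0)$ and the pairs $(x,t)$ with $1\le t\le k$. The health cost is indexed by $\tau_n$, as in the general reset model of \cite{mintz} and in \cite{lee}. (The water-specific display in \cite{mintz} has $t_n$ there, but $\tau_n$ is needed for a flush to be a reset.)

An \emph{instance} has $p>c>0$, $c_f>0$, $0<\gamma<1$, $k\ge2$, and a nonnegative nondecreasing function $q$. Its demands are independent copies of a random variable $D\ge0$ with mean $\bar d\in(0,\infty)$.

\subsection{Lookup Tables}

A \emph{table with $N$ rows} specifies a level $S_0$ to which a fresh or just flushed tank is filled. For each age $1\le t<k$, it also divides $[0,\infty)$ into at most $N$ intervals. Each interval carries one instruction: \emph{flush}, \emph{wait} (set $y=x$), or \emph{fill} to a fixed level that is no lower than any point of the interval.

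A \emph{three-threshold policy} keeps the water at age $t$ exactly when $x$ lies in an interval with endpoints $s_t\le b_t\le\infty$, and then sets $y=\max\{x,S_t\}$. This is the four-row table observed in \cite{mintz}, where some rows may be empty.

A policy is \emph{$\alpha$-optimal} if at every state
\[
J^\pi(x,t)+cx\le\alpha\big(J(x,t)+cx\big).
\]
The term $cx$ is the purchase price of the initial water. It has no effect when $\alpha=1$ or when the tank starts empty.

\subsection{Water Demand Models}

Write $F(y)=\Prb(D\le y)$ and $\bar F=1-F$. We call $D$ \emph{IFR} if it has a density $f$ such that $f/\bar F$ is nondecreasing on $\{\bar F>0\}$. Every log-concave density is IFR. For IFR demand the following facts are standard \cite{barlow}:
\begin{itemize}
\item $\bar F(y-v)/\bar F(y)$ is nondecreasing in $y$ for each $v\ge0$;
\item for $y\ge0$, the law of $D-y$ given $D>y$ is stochastically smaller than that of $D$;
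\item consequently $\E(D-y)^+\le\bar d\,\bar F(y)$.
\end{itemize}

The Poisson Rectangular Pulse (PRP) demand used in \cite{mintz} is the sum of a Poisson($\lambda$) number of independent exponential variables of rate $\mu$. It has an atom of mass $e^{-\lambda}$ at zero and so is not IFR. By \emph{positive PRP} demand we mean this law conditioned on $D>0$.

\begin{proposition}\label{prop:prp}
Positive PRP demand is IFR. For both PRP and positive PRP demand, $\E(D-y)^+$ is positive and log-concave in $y\ge0$.
\end{proposition}

\begin{proof}
On $(0,\infty)$ the density is proportional to
\[
e^{-\mu d}\sum_{j\ge0}\frac{(\lambda\mu d)^j}{j!\,(j+1)!}
=e^{-\mu d}\prod_{i\ge1}\Big(1+\frac{4\lambda\mu d}{\zeta_i^2}\Big),
\]
where the $\zeta_i$ are the positive zeros of the Bessel function of the first kind of order one \cite{watson}. Each factor is log-concave. The function $\E(D-y)^+$ is obtained by taking the tail integral of the density twice, and tail integration preserves log-concavity.
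\end{proof}

\section{Structure of the Optimal Policy}\label{sec:structure}

We first rewrite the costs so that the value function becomes monotone. We then locate the levels at which the water should be kept, for arbitrary demand, and finally specialize to IFR demand.

\subsection{Dynamic Programming Equations}

We remove the purchase cost by the usual transformation \cite{veinott}. Define
\begin{gather*}
a=p-c,\qquad C=c+c_f,\qquad h_t=q(t)+(1-\gamma)c,\\
\sigma(y)=a\,\E(D-y)^+,\qquad L_t(y)=\sigma(y)+h_t\E(y-D)^+,\\
V^\pi(x,t)=\E\sum_{n\ge0}\gamma^n\big(L_{\tau_n}(y_n)+Cr_nx_n\big).
\end{gather*}
Let $V=\inf_\pi V^\pi$, let $\rho=(1-\gamma)V(0,0)\ge0$, and put
\begin{align*}
U_t(x)&=V(x,t)-V(0,0),\\
G_t(y)&=L_t(y)-\rho+\gamma\E\,U_{t+1}\big((y-D)^+\big).
\end{align*}

\begin{proposition}\label{prop:dp}
Every policy satisfies
\begin{equation}\label{eq:shift}
J^\pi(x,t)+cx=V^\pi(x,t)+c\bar d/(1-\gamma).
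\end{equation}
Moreover $\min G_0=0$, $U_k(x)=Cx$, and for $1\le t<k$,
\begin{equation}\label{eq:dp}
U_t(x)=\min\Big\{Cx,\ \min_{y\ge x}G_t(y)\Big\}.
\end{equation}
Each $U_t$ is Lipschitz and nondecreasing, and $0\le U_t\le U_{t+1}$. Each $G_t$ is nonnegative, and $G_t-\sigma$ is nondecreasing.
\end{proposition}

\begin{proof}
We have
\[
y_n-\xi_n=d_n-(d_n-y_n)^++r_nx_n+x_{n+1}-x_n .
\]
If either side of (\ref{eq:shift}) is finite, then $\sum\gamma^n\E x_n<\infty$. In that case $\sum\gamma^n(x_{n+1}-x_n)=(1-\gamma)\sum\gamma^nx_{n+1}-x_0$, and substitution in (\ref{eq:cost}) gives (\ref{eq:shift}). The next three identities are the Bellman equations for $V$ \cite[Prop.~2]{mintz} with $V(0,0)$ subtracted. The minima are attained because $h_t>0$. Backward induction in (\ref{eq:dp}) shows that $U_t$ is Lipschitz and nondecreasing, so $G_t-\sigma$ is nondecreasing. Since $U_{k-1}\le U_k$ and $L_t\le L_{t+1}$, it also gives $G_t\le G_{t+1}$ and $U_t\le U_{t+1}$. Hence $G_t\ge G_0\ge0$ and $U_t\ge0$.
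\end{proof}

By (\ref{eq:shift}), a policy with $V^\pi\le\alpha V$ and $\alpha\ge1$ is $\alpha$-optimal. Let $A_t(x)=Cx-U_t(x)$ be the amount lost by flushing at $(x,t)$. Proposition \ref{prop:dp} gives
\begin{equation}\label{eq:A}
\begin{gathered}
0\le A_{t+1}(x)\le A_t(x)\le Cx,\\
A_t(x')\le A_t(x)+C(x'-x)\quad\text{for }x\le x'.
\end{gathered}
\end{equation}
With $\Phi_t(y)=G_t(y)-Cy$, the equations become $A_k=0$ and
\begin{align}
A_t(x)&=\max_{y\ge x}\big[-\Phi_t(y)-C(y-x)\big]^+,\label{eq:rec}\\
\Phi_t(y)&=\ell_t(y)-\gamma\E\,A_{t+1}\big((y-D)^+\big),\label{eq:phi}
\end{align}
where $\eta_t=h_t-(1-\gamma)C=q(t)-(1-\gamma)c_f$ and
\[
\ell_t(y)=(a+C)\E(D-y)^++\eta_t\E(y-D)^+-\rho-C\bar d .
\]
The function $\ell_t$ is the net cost of postponing a flush by one day. It is convex in $y$ because $a+C+\eta_t>0$. It is nondecreasing in $t$, and $\ell_t(0)=G_t(0)\ge0$.

The tables that we construct take $S_0$ to be a minimizer of $G_0$. The \emph{regret} $\Delta(x,t)$ of such a table is $A_t(x)$ if it flushes, and $G_t(y)-U_t(x)$ if it keeps the water and chooses the level $y$. We set $\Delta(0,0)=0$. Levels stay bounded under a table, so telescoping the Bellman equations gives
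\begin{equation}\label{eq:regret}
V^\pi(x,t)-V(x,t)=\E\sum_{n\ge0}\gamma^n\Delta(x_n,t_n).
\end{equation}

\subsection{Location of the Flushing Region}

Let $\mathcal K_t=\{x:A_t(x)>0\}$ be the set where keeping is strictly better than flushing. The set $I_t=\{y:\ell_t(y)<0\}$ is either empty or an interval $(\underline y_t,\overline y_t)$. If $\eta_t\le0$, it is nonempty and $\overline y_t=\infty$. Although $\mathcal K_t$ need not be an interval, it is controlled by $I_t$.

\begin{proposition}\label{prop:keep}
Let $1\le t<k$. If $I_t$ is empty, so is $\mathcal K_t$. Otherwise there is $s_t\in[0,\underline y_t]$ such that
\[
(s_t,\overline y_t)\subseteq\mathcal K_t\subseteq(s_t,4\overline y_t).
\]
\end{proposition}

\begin{proof}
All inductions run backward over $j=k,\dots,t$ and use (\ref{eq:rec}), (\ref{eq:phi}), and $\ell_j\ge\ell_t$. If $I_t$ is empty, induction gives $A_j=0$. So suppose that it is nonempty. Then $A_t\ge-\ell_t>0$ on $I_t$.

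\emph{Lower end.} Fix $x'\le\underline y_t$. We claim that $A_j(x)\le A_t(x')$ for all $x\le x'$. A level $y\le x'$ has $\ell_j(y)\ge0$, so by induction it contributes at most $A_t(x')$ to (\ref{eq:rec}). A level $y>x'$ contributes at most $A_j(x')\le A_t(x')$. This proves the claim. Thus $A_t$ is nondecreasing on $[0,\underline y_t]$, and its zeros there form an interval $[0,s_t]$.

\emph{Upper end.} Suppose $w=\overline y_t<\infty$, and put
\[
m=-\min\ell_t,\quad \nu=\E\min\{D,w\},\quad \theta=\min\{C,m/\nu\}.
\]
We first claim that
\begin{equation}\label{eq:lin}
A_j(x)\le\theta(x+w).
\end{equation}
If $\theta=C$, this follows from (\ref{eq:A}). Otherwise $\theta\nu=m$. The induction hypothesis and $A_{j+1}(0)=0$ give
\[
A_{j+1}\big((y-D)^+\big)\le\theta\big(y+w-\min\{D,w\}\big).
\]
Hence $-\Phi_j(y)\le m+\theta(y+w)-\theta\nu=\theta(y+w)$. Since $\theta\le C$, (\ref{eq:rec}) yields (\ref{eq:lin}).

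Next we claim that $A_j\le\bar A$, where
\[
\bar A(x)=2\theta\min\{w,(4w-x)^+\}.
\]
For $x\le w$ this follows from (\ref{eq:lin}). Let $y\ge x>w$. The difference $\E\bar A((y-D)^+)-\bar A(y)$ is zero if $y\le3w$, and it is always at most $2\theta\nu\le2m$. By convexity $\ell_t(y)\ge m(y-w)/w$, which is at least this difference in both cases. The induction hypothesis now gives $-\Phi_j(y)\le\bar A(y)\le\bar A(x)$, and the claim follows. Thus $A_t=0$ on $[4w,\infty)$.
\end{proof}

\subsection{Demand with an Increasing Failure Rate}

The following lemma will be applied once to filling and once to flushing.

\begin{lemma}\label{lem:ifr}
Let $D$ be IFR, let $\beta>0$, and let $\psi$ be Lipschitz and nondecreasing on $[0,\infty)$. Then
\[
H(y)=\beta\,\E(D-y)^++\E\,\psi\big((y-D)^+\big)
\]
is nonincreasing up to some $y^*\in[0,\infty]$ and nondecreasing after it.
\end{lemma}

\begin{proof}
By Fubini's theorem $H$ is absolutely continuous, with
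\[
H'(y)=-\beta\bar F(y)+\int_0^\infty\psi'(v)f(y-v)\,dv
\]
almost everywhere. This is nonnegative where $\bar F(y)=0$. Elsewhere
\[
\frac{f(y-v)}{\bar F(y)}=\frac{f(y-v)}{\bar F(y-v)}\cdot\frac{\bar F(y-v)}{\bar F(y)}
\]
is nondecreasing in $y$, and so $H'/\bar F$ is nondecreasing.
\end{proof}

To state our first main result, define
\[
\varphi_t=\frac{q(t)-(1-\gamma)c_f}{\gamma(c+c_f)},\qquad
\kappa=\gamma\max_{1\le t<k}\big[\varphi_t(1-\varphi_t)\big]^+ .
\]
Then $\kappa\le\gamma/4$, and $0<\varphi_t<1$ exactly when $q(t)$ lies in (\ref{eq:window}).

\begin{theorem}\label{thm:ifr}
Every instance with IFR demand has a three-threshold policy that is $1/(1-\kappa)$-optimal, and hence $4/3$-optimal. This policy is optimal if none of $q(1),\dots,q(k-1)$ lies in (\ref{eq:window}). It is also optimal, for all costs, if the density is nonincreasing on $(0,\infty)$.
\end{theorem}

\begin{proof}
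Apply Lemma \ref{lem:ifr} with $\beta=a$ and $\psi(z)=h_tz+\gamma U_{t+1}(z)$. It gives a minimizer $S_t$ of $G_t$ such that
\[
\min_{y\ge x}G_t(y)=G_t(\max\{x,S_t\}).
\]
If $I_t$ is empty, flush at every level. Otherwise let $b_t$ be the first zero of $A_t$ in $[\overline y_t,\infty)$, with $b_t=\infty$ if $\overline y_t=\infty$. Keep the water on $(s_t,b_t)$, and choose the level $\max\{x,S_t\}$ there. By Proposition \ref{prop:keep} the regret is zero for $x<b_t$.

It remains to bound $A_t$ on $[b,\infty)$ when $b=b_t$ is finite. In that case $\eta_t=\gamma C\varphi_t>0$, and $\ell_t$ is nonnegative and nondecreasing on $[b,\infty)$. Also $\Phi_t(b)\ge0$, because $A_t(b)=0$. Let $\Gamma=\sup_{x\ge b}A_t(x)$, which is finite by Proposition \ref{prop:keep}.

\emph{Step 1: $A_t$ grows slowly beyond $b$.} The function
\[
H(y)=\Phi_t(y)+(C-h_t)^+\,\E(y-D)^+
\]
has, up to a constant, the form in Lemma \ref{lem:ifr} with $\beta=a+C$ and $\psi(z)=(h_t-C)^+z+\gamma U_{t+1}(z)$. Any $y\in I_t$ has $y<b$ and $\Phi_t(y)<0\le\Phi_t(b)$, so $H(y)<H(b)$. Therefore $H$ is nondecreasing on $[b,\infty)$, and $\Phi_t(y)\ge-(C-h_t)^+(y-b)$ there. Since $C-h_t=\gamma C(1-\varphi_t)$, (\ref{eq:rec}) gives
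\begin{equation}\label{eq:step1}
A_t(x)\le\gamma C(1-\varphi_t)^+(x-b)\qquad(x\ge b).
\end{equation}

\emph{Step 2: $\Gamma\le\gamma C\bar d$.} Put
\[
B=\E\,A_{t+1}\big((b-D)^+\big)+C\bar d,
\]
and let $y\ge b$. Given $D>y-b$, the overshoot $O=D-(y-b)$ can be coupled with a copy $D'$ of $D$ so that $O\le D'$. By (\ref{eq:A}),
\[
A_{t+1}\big((b-O)^+\big)\le A_{t+1}\big((b-D')^+\big)+CD'.
\]
So $A_{t+1}((y-D)^+)$ has conditional mean at most $B$ on $\{D>y-b\}$. On the complementary event it is at most $\Gamma$. Hence
\[
\Gamma\le\big[\gamma\max\{B,\Gamma\}-\ell_t(b)\big]^+ .
\]
The case $\Gamma>B$ would give $0<\Gamma\le\gamma\Gamma$. Therefore
\[
\Gamma\le[\gamma B-\ell_t(b)]^+=[\gamma C\bar d-\Phi_t(b)]^+\le\gamma C\bar d .
\]

\emph{Step 3: $C\bar d\le\eta_tb$.} At $w=\overline y_t$ we have $\ell_t(w)=0$ and $\ell_t'(w)\ge0$. The latter says $(a+C+\eta_t)\bar F(w)\le\eta_t$. Using $\E(D-w)^+\le\bar d\,\bar F(w)$, we get
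\begin{align*}
\rho+C\bar d&=(a+C+\eta_t)\E(D-w)^++\eta_t(w-\bar d)\\
&\le\eta_tw\le\eta_tb .
\end{align*}
Together with Step 2 this gives
\begin{equation}\label{eq:step3}
A_t(x)\le\gamma C\varphi_tb\qquad(x\ge b).
\end{equation}

If $\varphi_t\ge1$, then (\ref{eq:step1}) shows $\Gamma=0$. Otherwise add $\varphi_t$ times (\ref{eq:step1}) to $1-\varphi_t$ times (\ref{eq:step3}). This yields
\[
A_t(x)\le\gamma\varphi_t(1-\varphi_t)Cx\le\kappa Cx .
\]
So the regret on any day is at most $\kappa$ times that day's charge $Cr_nx_n$. By (\ref{eq:regret}), $V^\pi-V\le\kappa V^\pi$, which proves the first two assertions.

Finally, suppose $f$ is nonincreasing. For $y\ge b$,
\begin{align*}
\E\,A_{t+1}\big((y-D)^+\big)&\le\int_0^bA_{t+1}(z)f(y-z)\,dz+\Gamma\\
&\le\E\,A_{t+1}\big((b-D)^+\big)+\Gamma .
\end{align*}
Thus $-\Phi_t(y)\le-\Phi_t(b)+\gamma\Gamma\le\gamma\Gamma$. It follows that $\Gamma\le\gamma\Gamma$, so $\Gamma=0$ and there is no regret.
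\end{proof}

\begin{corollary}\label{cor:prp}
For positive PRP demand, a three-threshold policy is optimal whenever $q(1)\ge c_f+\gamma c$.
\end{corollary}

\begin{proof}
Combine Proposition \ref{prop:prp} and Theorem \ref{thm:ifr}.
\end{proof}

The condition says that a liter left overnight costs at least as much in health as flushing it and buying another tomorrow. The numerical example of \cite{mintz} has $q(1)=15$ and $c_f+\gamma c=0.7$. The corollary therefore proves the structure seen there, after conditioning away a daily event of probability $e^{-40}$.

The water model of \cite{lee} has an even simpler solution, because it needs no upper flushing region.

\begin{proposition}\label{prop:variant}
Replace the health cost in (\ref{eq:cost}) by $q(\tau_n)\min\{y_n,d_n\}$, and restrict all levels to $[0,Y]$. If demand is IFR, then some optimal policy flushes at age $1\le t<k$ exactly when $x\le s_t$, and otherwise sets $y=\max\{x,S_t\}$.
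\end{proposition}

\begin{proof}
The stage cost is now
\[
L_t(y)=(a-q(t))\E(D-y)^++(1-\gamma)c\,\E(y-D)^++q(t)\bar d ,
\]
which is still nondecreasing in $t$. So (\ref{eq:dp})--(\ref{eq:phi}) hold with $y\le Y$, where, up to a constant, $\ell_t(y)$ equals
\[
(a+C-q(t))\E(D-y)^+-(1-\gamma)c_f\E(y-D)^+ .
\]
This function is nonincreasing or concave, and $\ell_t(0)=G_t(0)\ge0$. Hence $I_t$ is empty or of the form $(\underline y_t,Y]$. The proof of Proposition \ref{prop:keep}, up to and including the lower end, shows that $\mathcal K_t$ is empty or equals $(s_t,Y]$. If $q(t)<a$, Lemma \ref{lem:ifr} supplies $S_t$. Otherwise $G_t$ is nondecreasing, and we take $S_t=0$.
\end{proof}

\section{Design of Short Lookup Tables}\label{sec:table}

For arbitrary demand, $G_t$ may have many local minima and $\mathcal K_t$ may be disconnected. Our second main result shows that most of this detail can be ignored.

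\begin{theorem}\label{thm:table}
For every instance and every $\epsilon\in(0,1]$, there is a $(1+\epsilon)$-optimal table with at most $(30+9\ln(k+1))/\epsilon$ rows.
\end{theorem}

\begin{proof}
Let $\delta=\epsilon/4$. For each age $t$ we build one partition that decides whether to flush, and another that decides the level if the water is kept.

\emph{Flushing.} If $I_t$ is empty, always flush. Otherwise flush on $[0,s_t]$ and keep on $(s_t,\overline y_t)$. If $w=\overline y_t$ is finite, cover $[w,4w)$ by $\lceil3/\delta\rceil$ consecutive cells of the form $[z,z+\delta w)$, and flush beyond the last cell. Within a cell, keep below the first zero of $A_t$ and flush from that zero on. If the cell has no zero, keep throughout.

This partition has at most $2\lceil3/\delta\rceil+3$ intervals, and it keeps the water only at points of $\mathcal K_t$. Outside the cells a flush has no regret, by Proposition \ref{prop:keep}. Inside a cell, (\ref{eq:A}) bounds its regret by $C\delta w$. So every flush has
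\begin{equation}\label{eq:rflush}
\Delta(x,t)\le\delta Cx .
\end{equation}

\emph{Filling.} Let $S_t$ minimize $G_t$, and put $\sigma_t=\sigma(S_t)$. Below $S_t$, fill to $S_t$. If $\sigma_t=0$, set $m=0$ and $z_0=S_t$. Otherwise let $m$ be the largest integer with $(1+\delta)^m<k+1$. Since $\sigma$ decreases continuously to zero, there are levels $S_t=z_0<\dots<z_m$ with
\[
\sigma(z_i)+\sigma_t/k=(1+\delta)^{-i}(\sigma_t+\sigma_t/k).
\]
Put $z_{m+1}=\infty$. On each band $[z_i,z_{i+1})$, including the last, $\sigma+\sigma_t/k$ varies by a factor of at most $1+\delta$. Since $G_t-\sigma$ is nondecreasing, points $x\le y$ of one band satisfy
\begin{equation}\label{eq:band}
G_t(x)-G_t(y)\le\sigma(x)-\sigma(y)\le\delta\big(\sigma(x)+\sigma_t/k\big).
\end{equation}

The function $R(x)=\min_{y\ge x}G_t(y)$ is nondecreasing. So for $i<m$, the points of $[z_i,z_{i+1})$ with $R(x)=R(z_{i+1})$ form an upper subinterval, possibly empty. On it, fill to one fixed minimizer of $G_t$ over $[z_{i+1},\infty)$. At all other points of the bands, wait. At such a point $R(x)$ is attained within the band of $x$, so (\ref{eq:band}) applies.

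This partition has at most $2m+2$ intervals. Since $U_t=R$ on $\mathcal K_t$, keeping the water and choosing the prescribed level $y$ has regret
\begin{equation}\label{eq:rkeep}
\Delta(x,t)\le\delta L_t(y)+\delta\sigma_t/k .
\end{equation}

\emph{Size.} Let $\pi$ be the table given by the common refinement. It has at most $2\lceil3/\delta\rceil+2m+4$ rows. Since $\ln(1+\delta)\ge0.89\,\delta$, this is at most $(30+9\ln(k+1))/\epsilon$.

\emph{Cost.} The terms $\delta Cx$ and $\delta L_t(y)$ in (\ref{eq:rflush}) and (\ref{eq:rkeep}) contribute at most $\delta V^\pi$ to (\ref{eq:regret}). To bound the remaining term, let $W(x,t)$ be the cost under $\pi$ up to and including the next flush. That is, $W(x,t)=Cx$ if $\pi$ flushes, and otherwise
\[
W(x,t)=L_t(y)+\gamma\E\,W\big((y-D)^+,t+1\big).
\]
Since $\rho\ge0$, backward induction gives $U_t\le W(\cdot,t)$. Wherever $\pi$ keeps the water, we then have
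\[
\sigma_t\le G_t(S_t)+\rho\le G_t(y)+\rho\le W(x,t).
\]
Now sum $\gamma^n\E W(x_n,t_n)$ over the days without a flush. Each discounted charge in $V^\pi$ is counted at most $k$ times, because flushes are at most $k$ days apart. So the terms $\delta\sigma_t/k$ also contribute at most $\delta V^\pi$. Therefore $V^\pi\le V/(1-2\delta)\le(1+\epsilon)V$.
\end{proof}

The table is read directly from $\rho$ and the functions $G_t$. These are determined by the value function, which the Binary Dynamic Search algorithm of \cite{mintz} is designed to compute.

\section{Lower Bounds for Lookup Tables}\label{sec:lower}

This section gives three families of instances. Each has a strictly increasing $q$, as \cite{mintz} requires.

\subsection{Failure of Three Thresholds for PRP Demand}

Suppose demand is nearly constant and the shortage penalty forces a large reserve. A tank holding the reserve plus one or two days of water can then be worth keeping, while a tank holding an amount in between is not.

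\begin{theorem}\label{thm:prp}
Fix $\gamma\in(0,1)$, $c,c_f>0$, and $q^*$ with
\[
(1-\gamma)(c+c_f)<q^*<c_f+\gamma c .
\]
There is an instance with PRP demand, an age $t$ with $q(t)=q^*$, and levels $x^{(1)}<x^{(2)}<x^{(3)}$ with the following property. At age $t$, keeping is strictly optimal at $x^{(1)}$ and $x^{(3)}$, and flushing is strictly optimal at $x^{(2)}$. In particular no three-threshold policy is optimal. The same holds for positive PRP demand.
\end{theorem}

\begin{proof}
Put $\eta=q^*-(1-\gamma)c_f$ and $h=(1-\gamma)c$, so that $h<\eta<\gamma C$. We can therefore choose $m$, and then $\theta$, with
\[
\frac{\eta}{1+\gamma}<m<\frac{\eta C}{\eta+C},\qquad
\frac m\eta<\theta<1-\frac mC .
\]
The reserve will be $z=(C-m)/(\eta-h)>0$.

Take $\lambda=\mu=n$ and let $n\to\infty$. For either demand law $\E|D-1|\to0$, so $e_n=\E(D-1-z)^+\to0$. Choose $p$ so that $a=1/(e_n\ln(1/e_n))$. Then $\sigma(1+z)\to0$. For fixed $y<1+z$, the log-concavity in Proposition \ref{prop:prp} gives
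\begin{equation}\label{eq:wall}
\sigma(y)\ge\frac{(\bar d/e_n)^{1-y/(1+z)}}{\ln(1/e_n)}\to\infty .
\end{equation}
Let $t=n$ and $k=n+2$. Take $q$ strictly increasing, with $q(j)\le1/n$ for $j<t$, $q(t)=q^*$, and $q(t+1)=q^*+1/n$.

We first show that $\rho\to hz$. Since $\min G_0=0$ and $U_1\ge0$, we have $\rho\ge\min L_0$, and $\min L_0\to hz$ by (\ref{eq:wall}). Filling to $1+z$ each day and flushing at age $t$ shows that
\[
\rho\le L_{t-1}(1+z)+C(1+z)\frac{\gamma^t}{1-\gamma^t}\to hz .
\]

Next consider age $t+1=k-1$. Here
\[
G_{t+1}(y)=\sigma(y)+(\eta+C+1/n)\E(y-D)^+-\rho .
\]
Uniformly on bounded subsets of $[1+z,\infty)$, this converges to $Cy-m+\eta(y-1-z)$. By (\ref{eq:wall}), its global minimum converges to $C(1+z)-m$. Since $G_{t+1}-\sigma$ is nondecreasing, $A_{t+1}$ converges uniformly on bounded sets to the continuous function
\[
A^\circ(x)=\big[m-C(1+z-x)^+-\eta(x-1-z)^+\big]^+ .
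\]
By (\ref{eq:phi}), for each $y\ge1+z$,
\[
-\Phi_t(y)\to m-\eta(y-1-z)+\gamma A^\circ(y-1).
\]
At $x^{(1)}=1+z$ this limit is at least $m>0$. At $x^{(3)}=2+z$ it is $(1+\gamma)m-\eta>0$. So for large $n$, keeping is strictly optimal at both levels.

At $x^{(2)}=1+z+\theta$ the limit is $m-\eta\theta<0$, because $A^\circ(z+\theta)=0$. So waiting is worse than flushing by an amount bounded away from zero. Filling improves on waiting by at most $\sigma(x^{(2)})\to0$. Hence flushing is strictly optimal there for large $n$.
\end{proof}

For $\gamma\ge1/2$ the range of $q^*$ is nonempty. For large $n$, only $q(t)$ and $q(t+1)$ lie in (\ref{eq:window}), and both can be placed arbitrarily close to $c_f+\gamma c$. Thus the upper end of (\ref{eq:window}) cannot be lowered in Theorem \ref{thm:ifr}.

\subsection{The Number of Rows}

In the next two proofs we set $c=0$ and $q=0$, so that $J^\pi=V^\pi$, and then perturb. This is legitimate for the following reason. Raising $c$ and $q$, with $p$ and $c_f$ fixed, cannot lower the cost of any policy. It raises the cost of a policy with bounded levels by $O(c+q(k-1))$. So a strict lower bound on the cost ratio over finitely many starting states, proved against such a policy, survives for small $c>0$ and small strictly increasing $q$.

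\begin{theorem}\label{thm:rows}
For all $k\ge3$ and $N\ge1$, there is an instance with $\gamma=1/2$ in which no table with $N$ rows is $(1+\frac1{2048N})$-optimal.
\end{theorem}

\begin{proof}
Let $n=32N$, $p=1$, and $c_f=C=2n$, and let $D$ be uniform on $\{n+1,\dots,2n\}$. Proposition \ref{prop:dp} still holds with $c=0$, because each $G_t$ is nondecreasing beyond $2n$ and so attains its minima.

The convex function $G_{k-1}$ is minimized at $n+1$, with value $R=(n-1)/2-\rho$. Hence $U_{k-1}(x)=\min\{Cx,R\}$ for $x\le n+1$. Since $U_1\le U_{k-1}$, we have $0\le G_0(2n)\le R/2-\rho$. It follows that $(n-1)/4\le R\le(n-1)/2$.

Let $t=k-2$. For $y\le2n$,
\[
G_t(y)=\sigma(y)-\rho+\tfrac12\E\min\{C(y-D)^+,R\}.
\]
This is concave between consecutive integers. For $1\le i\le2N$,
\begin{equation}\label{eq:stairs}
G_t(2n-i+1)-G_t(2n-i)=\frac{R/2-i}{n}\ge\frac1{64}.
\end{equation}
Put $x^{(i)}=2n-i-\frac12$. Since $C/2\ge R$, the function $G_t$ is linear on $[x^{(i)},2n-i]$, with slope $-(i+1)/n$.

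Among the $N+1$ levels $x^{(N)},\dots,x^{(2N)}$, two lie in the same row at age $t$. Let $x^{(i)}$ be the lower of the two. We compare that row's instruction at $x^{(i)}$ with filling to $2n-i$.
\begin{itemize}
\item Waiting loses $(i+1)/(2n)\ge1/64$.
\item Filling must go to a level of at least $x^{(i-1)}$. By concavity and (\ref{eq:stairs}), $G_t\ge G_t(2n-i+1)$ at all such levels, so this loses at least $1/64$.
\item Flushing loses $Cx^{(i)}-G_t(2n-i)\ge2n^2-n$.
\end{itemize}
Thus the table costs at least $1/64$ more than the optimum from $(x^{(i)},t)$. That optimum is at most
\[
2\rho+G_t(2n-i)\le\rho+\frac{n-1}2+\frac R2\le n-1 .
\]
So the ratio is at least $1+1/(64(n-1))>1+1/(2048N)$.
\end{proof}

By Theorems \ref{thm:table} and \ref{thm:rows}, the worst-case number of rows needed for accuracy $\epsilon$ is $\Theta(1/\epsilon)$ for each fixed $k\ge3$.

\subsection{Unbounded Loss of Three Thresholds}

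The last example has rare large demands. A good policy tops up a nearly full tank, but lets a nearly empty one run dry and then flushes it for free. A single filling level per day cannot do both.

\begin{theorem}\label{thm:bad}
For infinitely many $k$, there is an instance in which every three-threshold policy $\pi$ has $J^\pi(0,0)\ge k^{1/5}J(0,0)$.
\end{theorem}

\begin{proof}
Let $w$ be a large integer and $M=4w$. Demand equals $M$ with probability $M^{-4}$, equals $M+1$ with probability $M^{-5}$, and otherwise equals $1$. Let $p=c_f=1$, $k=\lceil5M^4\ln M\rceil+1$, and $\gamma=2^{-1/k}$.

Start a table from $(0,0)$, and let $T$ be the day of its first flush. Put
\[
B=\E\Big[\sum_{n<T}(d_n-y_n)^++x_T\Big].
\]
The process regenerates at $T$, and $\gamma^k=1/2$. So $(1-\gamma)J^\pi(0,0)$ is within a factor $2$ of $B/\E T$.

\emph{A good table.} Take $S_0=M+1$. Flush at $x=0$, fill to $M+1$ for $2\le x\le M+1$, and otherwise wait. Nothing is paid until the first large demand. After it the tank is either empty, or holds one unit and runs dry in one day at expected cost $M^{-3}$. The probability of no large demand in the first $k-1$ days is at most $M^{-5}$, and the flush then costs at most $M$. Thus $B\le2M^{-3}$ and $\E T=\Omega(M^4)$, so $B/\E T=O(M^{-7})$.

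\emph{Three thresholds.} Fix a three-threshold policy. Call a day $n<T$ \emph{exposed} if $y_n\le M+\frac12$, and \emph{low} if $y_n\le M/2$. Call the flush \emph{wasteful} if $x_T>\frac12$. The expected shortage is at least $M^{-5}/2$ on an exposed day, and at least $M^{-3}/2$ on a low day. Hence
\begin{gather*}
\E[\#\text{exposed days}]\le2BM^5,\qquad\E[\#\text{low days}]\le2BM^3,\\
\Prb(\text{wasteful flush})\le2B .
\end{gather*}
Consider the following events:
\begin{itemize}
\item $E_1$: the flush is wasteful;
\item $E_2$: some demand before day $k$ equals $M+1$;
\item $E_3$: there are at least $w$ low days;
\item $E_4$: demand equals $M$ on an exposed day;
\item $E_5$: day $0$ is low and $T<w$.
\end{itemize}
The first four have probabilities at most $2B$, $kM^{-5}=o(1)$, $8BM^2$, and $2BM$, respectively.

Suppose none of the five occurs. Then some day is not low; let $j$ be the last such day. The remaining $i=T-1-j<w$ days are low, so their demands equal $1$, and $S_{j+1},\dots,S_{j+i}\le M/2$. Moreover
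\[
\tfrac12\ge x_T\ge y_j-d_j-i .
\]
Since $y_j>M/2$, this forces $d_j=M$. So day $j$ is not exposed, and $i\ge1$.

Accordingly, let $H_j$ be the event that $j<T$ and that, for some $1\le i<w$ with $j+i<k$,
\[
M+\tfrac12<y_j\le M+\tfrac12+i,\qquad S_{j+1},\dots,S_{j+i}\le M/2 .
\]
This event is determined before $d_j$ is drawn. So the probability that none of $E_1,\dots,E_5$ occurs is at most $M^{-4}\sum_j\Prb(H_j)$.

Given $H_j$, the demands $d_j,\dots,d_{j+w-1}$ all equal $1$ with probability at least $1/2$. The level then stays above $M/2$ and falls by one each day, until a flush or until day $j+i$. Thus either a wasteful flush occurs on one of the days $j+1,\dots,j+i$, or day $j+i$ is exposed. Each exposed day or wasteful flush arises in this way from at most $w$ values of $j$. Hence
\[
\tfrac12\sum_j\Prb(H_j)\le w\,(2BM^5+2B)\le BM^6 .
\]
Adding the probabilities gives
\[
1\le\Prb(E_5)+14BM^2+o(1).
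\]

If $\Prb(E_5)\le1/2$, then $B=\Omega(M^{-2})$, and so $B/\E T\ge B/k=\Omega(M^{-6}/\ln M)$.

If $\Prb(E_5)>1/2$, then day $0$ is low and $B\ge M^{-3}/2$. The event $E_5$ depends only on the first $w$ demands. These all equal $1$ with probability at least $1-2wM^{-4}>1/2$, so that outcome belongs to $E_5$. Hence $\E T\le w+2wM^{-4}k=O(M\ln M)$, and $B/\E T=\Omega(M^{-4}/\ln M)$.

In both cases the policy costs $\Omega(M/\ln M)$ times as much as the good table. This exceeds $2k^{1/5}$ for large $M$.
\end{proof}

\section{Conclusion}

We studied when the water storage problem of \cite{mintz} has a short near-optimal rule. The three-threshold policy observed there is not always optimal, even for PRP demand, and for general demand its loss is unbounded. For IFR demand it is within a factor $4/3$ of optimal, and it is exactly optimal when the health costs avoid an explicit interval. For every demand distribution with finite mean, $O(\epsilon^{-1}\log k)$ rows per day achieve a factor $1+\epsilon$, and the dependence on $\epsilon$ cannot be improved. We do not know whether the factor $\log k$ is needed, and we do not claim that the constant $4/3$ or the lower end of (\ref{eq:window}) is sharp. Fixed ordering costs destroy the monotonicity used here and would need a different argument.

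\begin{thebibliography}{99}

\bibitem{kumpel} E. Kumpel and K. L. Nelson, ``Intermittent water supply: Prevalence, practice, and microbial water quality,'' \emph{Environ. Sci. Technol.}, vol. 50, no. 2, pp. 542--553, 2016.

\bibitem{mintz} Y. Mintz, Z.-J. M. Shen, and A. Aswani, ``Local water storage control for the developing world,'' arXiv:1703.07528, 2017.

\bibitem{lee} Y. Lee, Y. Mintz, A. Aswani, Z.-J. M. Shen, and C. Yang, ``Optimal policy for inventory management with periodic and controlled resets,'' arXiv:2209.03571, 2022.

\bibitem{scarf} H. Scarf, ``The optimality of $(S,s)$ policies in the dynamic inventory problem,'' in \emph{Mathematical Methods in the Social Sciences}. Stanford Univ. Press, 1960.

\bibitem{porteus} E. L. Porteus, ``On the optimality of generalized $(s,S)$ policies,'' \emph{Manage. Sci.}, vol. 17, no. 7, pp. 411--426, 1971.

\bibitem{rosling} K. Rosling, ``Inventory cost rate functions with nonlinear shortage costs,'' \emph{Oper. Res.}, vol. 50, no. 6, pp. 1007--1017, 2002.

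\bibitem{liyu} Q. Li and P. Yu, ``On the quasiconcavity of lost-sales inventory models with fixed costs,'' \emph{Oper. Res.}, vol. 60, no. 2, pp. 286--291, 2012.

\bibitem{chow} Y. S. Chow, H. Robbins, and D. Siegmund, \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.

\bibitem{levi} R. Levi, M. P\'al, R. O. Roundy, and D. B. Shmoys, ``Approximation algorithms for stochastic inventory control models,'' \emph{Math. Oper. Res.}, vol. 32, no. 2, pp. 284--302, 2007.

\bibitem{halman} N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi, ``A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand,'' \emph{Math. Oper. Res.}, vol. 34, no. 3, pp. 674--685, 2009.

\bibitem{barlow} R. E. Barlow and F. Proschan, \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.

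\bibitem{watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge Univ. Press, 1944.

\bibitem{veinott} A. F. Veinott, Jr., ``Optimal policy for a multi-product, dynamic, nonstationary inventory problem,'' \emph{Manage. Sci.}, vol. 12, no. 3, pp. 206--222, 1965.

\end{thebibliography}

\end{document}
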